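\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\begin{document}

\title{Multi-Station Make-to-Stock System: \\ The Layouts with a Unique Joining Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategic joining in a make-to-stock plant where any number of products follow fixed routes through exponential first-come-first-served stations, visiting each station at most once. Customers have linear waiting costs and do not see the inventory, and the plant is stable when all of them join. We determine exactly which layouts guarantee a unique equilibrium. With every product stocked, the equilibrium is unique for all parameter values if and only if the product--station graph contains no induced even ring with a handle. Every other layout has multiple equilibria on an open set of parameters. Computing an approximate equilibrium, a convex problem without inventory, is PPAD-complete when each product has base-stock level one. Finally, in every layout, a regulator who knows the parameters can set a budget-balanced tariff under which base-stock levels and joining rates jointly maximize welfare in every equilibrium.
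\end{abstract}

\section{Introduction}

A producer can plan inventory against strategic customers only if it can predict how many of them will buy. When products share one machine, finished stock helps with this prediction, because it removes the ties that otherwise allow many equilibria. Most plants, however, have several stations, and their products overlap in some operations but not in others. There stock has a second effect. It absorbs short production delays and leaves customers exposed to long ones, so a stocked product reacts mainly to the most congested station on its route while it loads all of them. We show that this asymmetry can make demand unpredictable, and we identify the plants in which it does.

\textit{--~Make-to-stock queues and networks.} \citet{Buzacott} represent the shortfall from a base-stock level as the content of a queue, and \citet{Rubio} use this representation in product-form networks. Demand is exogenous in these models. Strategic joining has been studied for one product by \citet{Oz} and \citet{Li}, and for a two-echelon chain by \citet{Zare}.

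\textit{--~Strategic queues without inventory.} The join-or-balk model goes back to \citet{Naor} and, for unobservable queues, to \citet{Edelson}; see \citet{HassinHaviv}. With one customer class, the avoid-the-crowd property yields uniqueness. \citet{HassinRoet} need a separate geometric argument already for two-dimensional strategies. In a network with linear waiting costs, delays add along routes and the convex program of \citet{Beckmann} applies.

\textit{--~Network equilibria with heterogeneous users.} \citet{Milchtaich} characterizes the two-terminal networks in which route choice has a unique equilibrium for all user-specific costs, and \citet{Meunier} treat rings with several origins and destinations. Closer to our fixed routes, \citet{Tang} show that congestion control protocols which weight links differently can have multiple equilibria, and they give sufficient conditions for uniqueness. \citet{Klimm} prove PPAD-completeness for splittable congestion games with player-specific costs. In these models the modeler chooses the heterogeneous costs. Here all customers have linear waiting costs, and the asymmetry has to come from inventory.

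\textit{--~Injectivity criteria.} \citet{BDB} exclude multiple steady states in chemical reaction systems whose stoichiometric matrix is \emph{strongly sign determined}, meaning that each square submatrix is singular or sign-nonsingular. \citet{BanajiCraciun}, following \citet{Craciun}, give a sufficient condition for this property in terms of intersecting cycles. The same matrix property governs our model, and our uniqueness argument adapts theirs.

Our starting point is the work of \citet{KK}. For two products on one machine, they prove that the joining equilibrium is unique once at least one product is stocked. They also leave open the design of a scheme that aligns the producer's inventory decision and the customers' joining decisions at the same time. We keep their customers, prices and base-stock control, and allow any number of products and stations. We obtain three results.

\begin{enumerate}
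\item \emph{An exact criterion for uniqueness} (Theorem~\ref{thm:main}). With every product stocked, a layout has a unique equilibrium for all parameter values if and only if it avoids one explicit family of induced subgraphs, the handled rings. The smallest has three products and three stations. The proof has two new parts. We show that base-stock levels alone produce multiple equilibria whenever the routing matrix is not strongly sign determined. We also characterize the strongly sign determined $0$--$1$ matrices by forbidden induced subgraphs; we know of no earlier such characterization.
\item \emph{Hardness caused by one unit of stock} (Theorem~\ref{thm:ppad}). If every base-stock level equals one, computing an equilibrium to a small constant accuracy is PPAD-complete. The game is avoid-the-crowd in every coordinate, so this property alone cannot yield an efficient general method unless PPAD is tractable.
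\item \emph{Joint alignment} (Theorem~\ref{thm:align}). In every layout, and with known parameters, a delay refund combined with a charge on work in process implements the welfare-maximizing base-stock levels and joining rates. This answers the question of \citet[Section~6.5]{KK}.
\end{enumerate}

Section~\ref{sec:model} describes the plant and its layout graph, and Section~\ref{sec:fundamentals} derives the waiting times. Section~\ref{sec:customer} contains the results on uniqueness and complexity. Section~\ref{sec:align} turns to the producer and the social planner, and Section~\ref{sec:example} works through a three-station line. Complete proofs are in the appendices.

\section{Model Description}\label{sec:model}

\subsection{Multi-Station Make-to-Stock System}

There are finitely many products $i$ and stations $k$. Station $k$ is a single first-come-first-served server with independent exponential processing times of rate $\mu_k$. Product $i$ has a nonempty set $r_i$ of stations, its \emph{route}, which its jobs visit once each in a fixed order. It also has a base-stock level $S_i\in\mathbb Z_+$, and we call it \emph{stocked} if $S_i\ge1$.

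Potential customers for the products arrive in independent Poisson streams with rates $\Lambda_i>0$. They decide whether to join without seeing the state. A type-$i$ customer who joins pays $p_i$, gains a reward $R_i>p_i$, and releases one type-$i$ job into the plant. The customer takes a unit from stock if there is one, and otherwise waits in a backlog at cost $c_i>0$ per unit time. A finished job serves the oldest backlogged customer of its type, or else goes into stock, where it costs $h_i>0$ per unit time.

Let $\lambda_i\in[0,\Lambda_i]$ be the joining rate. The \emph{load} of station $k$ is $\sum_{i:\,k\in r_i}\lambda_i$, and its \emph{slack} is
\[
\theta_k=\mu_k-\sum_{i:\,k\in r_i}\lambda_i .
\]
As in \citet{KK}, the system is assumed stable under full participation:
\begin{equation}\label{eq:stable}
\sum_{i:\,k\in r_i}\Lambda_i<\mu_k\qquad\text{for every }k.
\end{equation}
Their model is the case of one station and two products.

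\subsection{Layout Graph}\label{sec:layout}

The \emph{routing matrix} $M$ has $M_{ik}=1$ if $k\in r_i$ and $M_{ik}=0$ otherwise. The \emph{layout} is the bipartite graph that joins each product to the stations on its route.

An \emph{even ring} is an induced cycle of the layout that contains an even number of products. Going around an even ring $C$, label its products alternately $+$ and $-$, and do the same for its stations. A vertex outside $C$ is \emph{polar} if it has at least one neighbor on $C$ and all its neighbors on $C$ have the same label. For instance, a vertex with exactly one neighbor on $C$ is polar.

A \emph{handle} of $C$ is an induced path, disjoint from $C$, whose ends are a polar station and a polar product and whose inner vertices have no neighbor on $C$. The subgraph induced by an even ring and one of its handles is a \emph{handled ring}. A layout with no handled ring is \emph{handle-free}. Figure~\ref{fig:rings} shows two handled rings.

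\begin{figure}[ht]
\centering
\begin{tikzpicture}[
prod/.style={circle,draw,inner sep=1pt,minimum size=5mm,font=\footnotesize},
stat/.style={rectangle,draw,inner sep=1pt,minimum size=5mm,font=\footnotesize}]
\node[prod] (p1) at (0,0.7) {1};
\node[stat] (B) at (1.4,0.7) {$B$};
\node[prod,fill=gray!30] (p2) at (2.8,0.7) {2};
\node[stat] (A) at (0,-0.7) {$A$};
\node[prod] (p3) at (1.4,-0.7) {3};
\node[stat,fill=gray!30] (C) at (2.8,-0.7) {$C$};
\draw[thick] (p1)--(B)--(p3)--(A)--(p1);
\draw[dashed] (B)--(p2)--(C)--(p3);
\begin{scope}[xshift=7.5cm]
\node[prod] (a0) at (0:1.7) {$+$};
\node[stat] (a1) at (45:1.7) {$+$};
\node[prod] (a2) at (90:1.7) {$-$};
\node[stat] (a3) at (135:1.7) {$-$};
\node[prod] (a4) at (180:1.7) {$+$};
\node[stat] (a5) at (225:1.7) {$+$};
\node[prod] (a6) at (270:1.7) {$-$};
\node[stat] (a7) at (315:1.7) {$-$};
\draw[thick] (a0)--(a1)--(a2)--(a3)--(a4)--(a5)--(a6)--(a7)--(a0);
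\node[stat,fill=gray!30] (h1) at (0,0.6) {};
\node[prod,fill=gray!30] (h2) at (0,-0.4) {};
\draw[dashed] (a2)--(h1)--(h2)--(a5);
\draw[dashed] (h2)--(a1);
\end{scope}
\end{tikzpicture}
\caption{Two handled rings. Circles are products, squares are stations, and the handles are shaded.}
\label{fig:rings}
\end{figure}

\section{Queueing Analysis and Performance Measures}\label{sec:fundamentals}

Let $N_i$ be the stationary number of type-$i$ jobs in the plant. The on-hand inventory is $I_i=(S_i-N_i)^+$ and the backlog is $(N_i-S_i)^+$. Write $W_i(\lambda)$ for the expected wait of a joining type-$i$ customer, defined by continuity when $\lambda_i=0$.

Let $T_{ik}$, $k\in r_i$, be independent exponential variables with rates $\theta_k$, and put $T_i=\sum_{k\in r_i}T_{ik}$. Let $\Gamma_i$ be an independent sum of $S_i$ standard exponential variables.

\begin{lemma}[Waiting Times and Their Sensitivities]\label{lem:wait}
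We have $\E[N_i]=\lambda_i\sum_{k\in r_i}\theta_k^{-1}$ and, for $\lambda_i>0$,
\begin{equation}\label{eq:wait}
W_i(\lambda)=F_i(\lambda_i,\theta):=\E\bigl[(T_i-\Gamma_i/\lambda_i)^+\bigr].
\end{equation}
The function $F_i$ is continuously differentiable for $\lambda_i>0$, and
\begin{align}
d_i&:=\frac{\partial F_i}{\partial\lambda_i}\in\Bigl[0,\frac{\E[T_i]}{\lambda_i}\Bigr],\qquad d_i>0\text{ if }S_i\ge1,\label{eq:d}\\
a_{ik}&:=-\frac{\partial F_i}{\partial\theta_k}=\frac1{\theta_k}\,\E\bigl[T_{ik};\,T_i>\Gamma_i/\lambda_i\bigr]>0\qquad(k\in r_i).\label{eq:a}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:wait}. Set $a_{ik}=0$ for $k\notin r_i$, $A=(a_{ik})$ and $D=\operatorname{diag}(d_i)$. The Jacobian of $W$ is then
\begin{equation}\label{eq:jac}
J=D+AM^{\top}.
\end{equation}
Its entries are nonnegative, which is the avoid-the-crowd property. Without stock, $a_{ik}=\theta_k^{-2}$ is the same for all products that use station $k$, so $J$ is symmetric. With stock, \eqref{eq:a} counts the time at station $k$ only when the total lead time exceeds the time covered by inventory. Different products then weight the same stations differently.

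\section{Strategic Customer Behavior}\label{sec:customer}

\subsection{Utility Functions and Nash Equilibrium}

Joining gives expected utility $R_i-p_i-c_iW_i(\lambda)$ and balking gives zero. Let $w_i=(R_i-p_i)/c_i$ be the \emph{patience} of type $i$. A vector $\lambda\in\prod_i[0,\Lambda_i]$ is an \emph{$\varepsilon$-equilibrium} if, for every $i$,
\begin{equation}\label{eq:NE}
\lambda_i>0\ \Longrightarrow\ W_i(\lambda)\le w_i+\varepsilon,
\qquad
\lambda_i<\Lambda_i\ \Longrightarrow\ W_i(\lambda)\ge w_i-\varepsilon .
\end{equation}
It is a (Nash) \emph{equilibrium} if this holds with $\varepsilon=0$. The equilibria are the fixed points of the continuous map
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\operatorname{proj}\bigl(\lambda+w-W(\lambda)\bigr),
\end{equation}
where $\operatorname{proj}$ is the projection onto $\prod_i[0,\Lambda_i]$. An equilibrium therefore exists by Brouwer's theorem. By \emph{parameters} we mean positive $\mu_k,\Lambda_i,w_i$ that satisfy \eqref{eq:stable}, together with the levels $S_i$.

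\subsection{Zero Inventory Scenario: A Convex Program}

If all $S_i=0$, then $W_i=\sum_{k\in r_i}\theta_k^{-1}$. Conditions \eqref{eq:NE} with $\varepsilon=0$ are then the optimality conditions for maximizing the concave function
\[
\sum_iw_i\lambda_i+\sum_k\log\theta_k
\]
over the box, as in \citet{Beckmann}. The logarithm is strictly concave, so all equilibria have the same loads and the same waiting times, whatever the layout. They can differ only in how indifferent types divide those loads.

\subsection{Positive Inventory Scenario: The Layouts with a Unique Equilibrium}

\begin{theorem}[Characterization of Uniqueness]\label{thm:main}
For a given layout, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For all parameters with every product stocked, the equilibrium is unique.
\item For all parameters, all equilibria have the same loads, the same waiting times, and the same joining rates of the stocked products.
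\item The routing matrix is strongly sign determined: in every nonsingular square submatrix of $M$, all nonzero terms of the determinant expansion have the same sign.
\item The layout is handle-free.
\end{enumerate}
If these conditions fail, there are base-stock levels $S_i\ge1$ and a nonempty open set of $(\mu,\Lambda,w)$ on which at least two equilibria exist.
\end{theorem}

\begin{proof}[Proof sketch]
Clearly (b) implies (a). Under (c), the Cauchy--Binet formula controls the principal minors of $AM^\top$, and this gives (b); see Appendix~\ref{app:suff}.

If (c) fails, some determinant has a term of the wrong sign. We order the stations along that term and give them nearly equal slacks, with gaps on widely separated scales. A suitable base-stock level then makes each product sensitive only to an initial segment of the stations. The matrix of sensitivities becomes triangular and selects the wrong term. This produces an equilibrium of index $-1$, which cannot be the only one; see Appendix~\ref{app:nec}.

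The equivalence of (c) and (d) is combinatorial. Terms of opposite signs yield an even ring. If there is no handled ring, the rest of the graph attaches to that ring in such a restricted way that the submatrix is singular; see Appendix~\ref{app:graph}.
\end{proof}

On one machine, the multiple equilibria found by \citet{KK} require zero stock and exactly equal patience. The multiplicity in Theorem~\ref{thm:main} is caused by stock and survives small changes in the rates and patience levels. The base-stock levels in our construction may be large.

The proof that (c) implies (b) uses only the signs of $d_i$ and $a_{ik}$. Loads in a handle-free layout therefore remain unique if $F_i$ is replaced by any smooth function of $\lambda_i$ and the slacks on $r_i$ with $d_i\ge0$ and $a_{ik}>0$.

\begin{corollary}[Common Layouts]\label{cor:layouts}
\leavevmode
\begin{enumerate}
\item A layout is handle-free if every station serves at most two products, or if every route has at most two stations. In particular, every two-product plant is handle-free.
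\item Suppose the stations form a line and every route is an interval of it. The layout has a handled ring if and only if there are two intersecting routes $r,r'$ and a third route that meets both $r\setminus r'$ and $r'\setminus r$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Uniqueness for two products thus holds for all routes, and it can fail as soon as there is a third product.

\subsection{Unit Inventory Scenario: Computing an Equilibrium}

In general layouts the difficulty goes beyond multiplicity. Recall that PPAD is the complexity class for which finding an approximate Brouwer fixed point is complete.

\begin{theorem}[Complexity]\label{thm:ppad}
For plants with rational parameters and $S_i=1$ for all $i$, computing an $\varepsilon$-equilibrium is PPAD-complete. It is PPAD-hard for an absolute constant $\varepsilon>0$, even if route lengths and numbers of products per station are bounded by absolute constants, all parameters come from a fixed finite set, and all routes visit the stations in a common order.
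\end{theorem}

\begin{proof}[Proof sketch]
A high-volume product with one unit of stock behaves almost like an unstocked product. When its customers are indifferent, it holds the sum of the mean delays at two stations $P$ and $Q$ nearly constant, and it offsets any flow that other products send through both. A low-volume product with route $\{P,Q,Y\}$ weights $P$ and $Q$ unequally. It therefore notices a shift of delay between them and responds by changing the load at $Y$. Changes at $Y$ do not travel back to $P$ and $Q$. These one-way connections simulate an arbitrary circuit. Appendix~\ref{app:ppad} gives the reduction; we have not tried to optimize its constants.
\end{proof}

\section{Aligning the Producer and the Customers}\label{sec:align}

The producer first chooses $S$, and the customers then play an equilibrium. A social planner would choose both $\lambda$ and $S$ to maximize
\[
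\SW(\lambda,S)=\sum_i\bigl(R_i\lambda_i-h_i\E[I_i]-c_i\lambda_iW_i\bigr).
\]
A maximizer $(\lambda^*,S^*)$ exists, because $\E[I_i]\ge S_i-\E[N_i]$ and $\E[N_i]$ is bounded. Flat tolls change only the patience levels, so the tolled game remains exposed to the multiplicity described above. We use a different tariff. Let $n_i^*$ be the value of $\E[N_i]$ at $\lambda^*$.

\begin{enumerate}
\item The producer refunds $c_i$ to each backlogged type-$i$ customer per unit of waiting time.
\item If $\lambda_i^*>0$, a type-$i$ customer who has joined pays the producer $(R_i-p_i)/n_i^*$ for each type-$i$ job that was in the plant on arrival. If $\lambda_i^*=0$, the customer pays a flat toll larger than $R_i-p_i$.
\end{enumerate}

\begin{theorem}[Joint Alignment]\label{thm:align}
Under this tariff, in every layout and for every $S$, the unique customer equilibrium is $\lambda^*$ and the producer's profit equals $\SW(\lambda^*,S)$. Hence every profit-maximizing choice of $S$ attains the planner's optimum.
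\end{theorem}

The proof is in Appendix~\ref{app:align}. The refund makes joining independent of inventory and moves the waiting cost to the producer. The charge on work in process then controls congestion through a strictly concave potential. All payments pass between the customers and the producer, so the regulator needs no budget. Payments based on realized delay are studied by \citet{Afeche}, and the potential is of the proportionally fair type used by \citet{KMT}.

\section{Numerical Example: A Three-Station Line}\label{sec:example}

Take the layout on the left of Figure~\ref{fig:rings}, with routes $\{A,B\}$, $\{B,C\}$ and $\{A,B,C\}$. Let
\[
\mu=(48,47,48),\qquad \Lambda=(3,3,40),\qquad S_1=S_2=0,\qquad w_1=w_2=0.267 .
\]
Table~\ref{tab:example} compares two joining profiles.

\begin{table}[ht]
\centering
\caption{Two Equilibria of the Same Line}
\label{tab:example}
\begin{tabular}{lcccc}
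\toprule
 & $\lambda$ & $\theta$ & $W_1=W_2$ & $\lambda_3/(\lambda_3+\theta_B)$\\
\midrule
Profile I & $(0,0,40)$ & $(8,7,8)$ & $15/56>0.267$ & $40/47$\\
Profile II & $(3,3,35)$ & $(10,6,10)$ & $4/15<0.267$ & $35/41$\\
\bottomrule
\end{tabular}
\end{table}

Station $B$ has the smallest slack in both profiles, so $W_3$ is of exact order $(\lambda_3/(\lambda_3+\theta_B))^{S_3}$ as $S_3$ grows. Since $40/47<35/41$, for every sufficiently large $S_3$ the wait $W_3$ is smaller in profile I. Set $w_3$ equal to its value in profile II. Both profiles then satisfy \eqref{eq:NE} with $\varepsilon=0$. Products 1 and 2 are shut out in one equilibrium and fully served in the other. Their customers prefer profile II, which has shorter mean lead times, while customers of the stocked product prefer profile I, which has more slack at the bottleneck.

\section{Conclusion}

Whether strategic demand in a base-stock plant is predictable for all parameter values depends only on the layout, and the handled rings are the complete list of obstructions. In general layouts, one unit of stock per product turns a convex equilibrium problem into a PPAD-complete one. A regulator who knows the parameters can nevertheless restore uniqueness and align the producer with the planner.

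Two algorithmic questions remain open. We do not know a polynomial-time test for handle-freeness in general layouts, although Corollary~\ref{cor:layouts} gives one for lines. We also do not know whether the equilibrium of every handle-free plant can be approximated in polynomial time.

\newpage
\begin{appendices}

\section{System Performance Proofs}\label{app:wait}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
We use the product form for networks with fixed routes \citep[Section~3.1]{Kelly}. In steady state the stations are independent, each holds an M/M/1 number of jobs, and the types of its jobs are independent with probabilities proportional to the rates $\lambda_i$.

The number of type-$i$ jobs at $k\in r_i$ is therefore geometric with ratio $\lambda_i/(\lambda_i+\theta_k)$. This is the law of a Poisson variable with random mean $\lambda_iT_{ik}$. Hence $N_i$ has the law of the number of points in $[0,T_i]$ of an independent Poisson process of rate $\lambda_i$, which gives $\E[N_i]$. The $S_i$-th point of this process occurs at a time distributed as $\Gamma_i/\lambda_i$. Counting the later points gives
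\[
\E[(N_i-S_i)^+]=\lambda_i\,\E[(T_i-\Gamma_i/\lambda_i)^+],
\]
and Little's law yields \eqref{eq:wait}. As $\lambda_i\downarrow0$, this expression tends to $0$ if $S_i\ge1$, and it equals $\E[T_i]$ if $S_i=0$.

Write $T_{ik}$ as a standard exponential variable divided by $\theta_k$. Since $T_i$ has a density, we may differentiate under the expectation. This gives \eqref{eq:a} and
\[
d_i=\lambda_i^{-1}\,\E\bigl[\Gamma_i/\lambda_i;\ \Gamma_i/\lambda_i<T_i\bigr],
\]
from which \eqref{eq:d} follows.
\end{proof}

\section{Strategic Behavior Proofs}

\subsection{Uniqueness}\label{app:suff}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c) implies (b)]
\step{Step 1: Comparing two equilibria.}
Let $\lambda,\lambda'$ be equilibria. Put $x=\lambda'-\lambda$, and let $y=M^\top x$ be the difference in loads. If $x_i>0$, then \eqref{eq:NE} gives $W_i(\lambda')\le w_i\le W_i(\lambda)$. If $x_i<0$, the inequalities are reversed.

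For each $i$ with $x_i\ne0$, apply the mean value theorem to $W_i$ on the segment from $\lambda$ to $\lambda'$. The rate of product $i$ is positive inside this segment. We obtain
\begin{equation}\label{eq:reverse}
x_i\,(Ay)_i\le-d_ix_i^2\le0\qquad(x_i\neq0),
\end{equation}
where $d_i$ and row $i$ of $A$ are evaluated at a point that depends on $i$. Each of these rows is positive exactly on the route of its product.

\step{Step 2: The loads agree.}
Suppose $y\neq0$. Among the vectors $z$ with $M^\top z=y$ and $z_ix_i>0$ whenever $z_i\ne0$, choose one with minimal support $I$. Then $I\ne\emptyset$. The rows of $M$ indexed by $I$ are linearly independent, since otherwise we could move $z$ along a dependence until a first coordinate vanishes.

By \eqref{eq:reverse}, $(Ay)_i=-e_iz_i$ for $i\in I$ with some $e_i\ge0$. Writing $A_I,M_I$ for the rows in $I$, we get
\begin{equation}\label{eq:kernel}
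\bigl(\operatorname{diag}(e)+A_IM_I^\top\bigr)z_I=0 .
\end{equation}
For nonempty $I'\subseteq I$, the Cauchy--Binet formula gives
\[
\det\bigl(A_{I'}M_{I'}^\top\bigr)=\sum_{|K|=|I'|}\det A_{I'K}\,\det M_{I'K}.
\]
If $\det M_{I'K}\neq0$, then by (c) every nonzero term of $\det A_{I'K}$ has the sign of $\det M_{I'K}$, so the summand is positive. By linear independence there is at least one such $K$. All principal minors of $A_IM_I^\top$ are therefore positive. Adding a nonnegative diagonal matrix keeps the determinant positive, which contradicts \eqref{eq:kernel}. Hence $y=0$.

\step{Step 3: Rates and waiting times.}
With $y=0$, \eqref{eq:reverse} forces $x_i=0$ for every stocked product, because $d_i>0$. The wait of an unstocked product depends only on the slacks, so all waiting times agree as well.
\end{proof}

\subsection{Construction of Multiple Equilibria}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a) implies (c), and the final assertion]
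Suppose that $M_{IK}$ is nonsingular and has nonzero terms of both signs. One term has sign opposite to the determinant. Number both $I$ and $K$ as $1,\dots,m$ so that this term is the diagonal. Then
\[
M_{ii}=1\quad(1\le i\le m),\qquad \det M_{IK}<0 .
\]

\step{Step 1: Slacks and time scales.}
For a large number $z$, set
\[
\theta_k=1+z^{-2(m+1-k)}\ \ (k\in K),\qquad \theta_k=2\ \ (k\notin K),\qquad \ell_i=z^{2(m+1-i)-1}\ \ (i\in I).
\]
Call a station $k\in r_i$ \emph{early} for $i$ if $k\in\{1,\dots,i\}$, and \emph{late} otherwise. Let $m_i\ge1$ be the number of early stations. As $z\to\infty$, we have $\ell_i\to\infty$ and
\[
|\theta_k-\theta_i|\,\ell_i\to0\quad(k\text{ early}),\qquad(\theta_k-\theta_i)\,\ell_i\to\infty\quad(k\text{ late}).
\]

\step{Step 2: Where a long lead time is spent.}
Let $\E_i$ denote expectation conditional on $T_i>\ell_i$. We claim that
\begin{equation}\label{eq:early}
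\frac{\E_i[T_{ik}]}{\ell_i}\longrightarrow
\begin{cases}1/m_i,&k\text{ early},\\0,&k\text{ late}.\end{cases}
\end{equation}
By memorylessness, given $T_i>\ell_i$, the excess $T_i-\ell_i$ is stochastically no larger than $T_i$. All slacks exceed one, so $\E_i[T_i]=\ell_i+O(1)$ and $\E_i[T_i^2]=O(\ell_i^2)$.

Fix $k\in r_i\setminus\{i\}$, and condition on $s=T_{ik}+T_{ii}$ and on the other summands of $T_i$. This determines $T_i$, and it leaves $T_{ik}$ with density proportional to $e^{-(\theta_k-\theta_i)t}$ on $[0,s]$.

If $k$ is late, the conditional mean of $T_{ik}$ is at most $1/(\theta_k-\theta_i)=o(\ell_i)$.

If $k$ is early, the conditional mean differs from $s/2$ by at most $|\theta_k-\theta_i|s^2/4$. Indeed, the derivative of the mean with respect to the rate is minus the variance, and the variance is at most $s^2/4$. Hence
\[
\bigl|\E_i[T_{ik}-T_{ii}]\bigr|\le\tfrac12|\theta_k-\theta_i|\,\E_i[T_i^2]=o(\ell_i).
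\]
The means $\E_i[T_{ik}]$ add up to $\ell_i+O(1)$, so \eqref{eq:early} follows.

\step{Step 3: A negative Jacobian.}
For $i\in I$, put $\hat A_{ik}=\E_i[T_{ik}]/(\theta_k\ell_i)$ if $k\in r_i$, and $\hat A_{ik}=0$ otherwise. By \eqref{eq:early}, $\hat A$ converges to a matrix that vanishes outside the columns $K$ and is lower triangular on $K$, with diagonal entries $1/m_i$. Therefore
\[
\det\bigl(\hat AM_I^\top\bigr)\longrightarrow\det M_{IK}\prod_{i\in I}m_i^{-1}<0 .
\]
Fix $z$ so large that $\det(\hat AM_I^\top)<0$.

Give every product the rate $\lambda_i^0=\nu$, and choose $\mu$ so that the slacks at $\lambda^0$ are those of Step~1. Let $S_i=\lceil\nu\ell_i\rceil$ for $i\in I$, and $S_i=1$ otherwise. As $\nu\to\infty$, we have $\Gamma_i/\nu\to\ell_i$ in probability for $i\in I$. By Lemma~\ref{lem:wait},
\[
d_i\to0,\qquad a_{ik}\to\ell_i\,\PP\{T_i>\ell_i\}\,\hat A_{ik}\qquad(i\in I).
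\]
By \eqref{eq:jac}, we can fix $\nu$ so large that $\det J_{II}(\lambda^0)<0$.

\step{Step 4: A second equilibrium.}
For $i\in I$, let $\Lambda_i=\nu+1/m$ and $w_i=W_i(\lambda^0)$. For $i\notin I$, let $\Lambda_i=\nu$ and $w_i>W_i(\Lambda)$. Condition \eqref{eq:stable} holds because all slacks at $\lambda^0$ exceed one. Since $W$ is monotone, the products outside $I$ join fully in every equilibrium. We fix their rates and regard $\Phi$ in \eqref{eq:Phi} as a self-map of the box $\prod_{i\in I}[0,\Lambda_i]$.

The point $\lambda_I^0$ is an interior fixed point, and near it $\lambda-\Phi(\lambda)=W(\lambda)-w$. Its fixed point index is thus $\operatorname{sign}\det J_{II}=-1$. The total index of a continuous self-map of a box is $+1$, so there is another fixed point.

By the implicit function theorem, an interior equilibrium with $\det J_{II}<0$ persists under small changes of $(\mu,\Lambda,w)$. The strict inequalities used above also persist. The argument therefore applies on an open set of parameters.
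\end{proof}

\section{Layout Proofs}

\subsection{Forbidden Induced Subgraphs}\label{app:graph}

Square submatrices of $M$ correspond to induced subgraphs with equally many products and stations. Nonzero determinant terms correspond to perfect matchings. Switching a perfect matching along an alternating cycle changes its sign exactly when the cycle has an even number of products, that is, when its length is divisible by four.

The \emph{label vector} of an even ring is the vector, indexed by stations, that equals the label $\pm1$ on the ring and zero elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c) implies (d)]
Let $C$ be an even ring with a handle $k_1,i_1,\dots,k_s,i_s$, where $k_1$ is the polar station and $i_s$ the polar product. The two perfect matchings of $C$, each extended by the edges $k_ji_j$, have opposite signs. It remains to show that the submatrix of this handled ring is nonsingular.

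Let $z$ be in its kernel. Add the equations of the ring products, weighted by their labels. The ring stations cancel, and what remains is a nonzero multiple of $z_{k_1}$, because $k_1$ is polar. So $z_{k_1}=0$. The equations of $i_1,\dots,i_{s-1}$ then give $z_{k_2}=\dots=z_{k_s}=0$. The ring equations now show that $z$ is a multiple of the label vector. Since $i_s$ is polar, its equation forces this multiple to be zero.
\end{proof}

For the converse we need some terms, all relative to an even ring $C$. A vertex outside $C$ is \emph{free} if it has no neighbor on $C$. It is a \emph{bridge} if it has exactly two neighbors on $C$ and they have opposite labels. Two non-free vertices outside $C$ are \emph{linked} if they are joined by a path, possibly a single edge, whose inner vertices are all free. A shortest such path is induced.

The two neighbors of a bridge cut $C$ into two arcs, each of length $2$ modulo $4$. With the bridge, each arc forms an even ring. We call these the \emph{two rings through the bridge}, and we label them so that they agree with $C$ on common vertices.

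\begin{lemma}[Attachments to an Even Ring]\label{lem:attach}
Let $C$ be an even ring in a handle-free graph.
\begin{enumerate}[label=(\roman*)]
\item Every vertex outside $C$ is free, polar, or a bridge.
\item No polar station is linked to a polar product.
\item No polar station is linked to a bridge station, and no polar product is linked to a bridge product.
\item Suppose $C$ has length at least eight. Let $k$ be a bridge station and $i$ a bridge product. Then row $i$ is orthogonal to the label vectors of both rings through $k$. Moreover, no path from $i$ to $k$ has a nonempty interior consisting of free vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Part (i).}
Otherwise some vertex $k$, by symmetry a station, has at least three neighbors on $C$, not all with the same label. Choose three of them, $i_1,i_2,i_3$, that are consecutive around $C$ and such that $i_1$ and $i_2$ have opposite labels. The arc from $i_1$ to $i_2$ that contains no other neighbor of $k$ forms an even ring $C'$ with $k$.

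Consider the next arc, from $i_2$ to $i_3$, with $i_2$ removed. It is an induced path. It starts at a station whose only neighbor on $C'$ is $i_2$, and it ends at the product $i_3$, whose only neighbor on $C'$ is $k$. Its inner vertices have no neighbor on $C'$. It is therefore a handle of $C'$, a contradiction.

\step{Part (ii).}
A shortest link would be a handle of $C$.

\step{Part (iii).}
By symmetry, consider a shortest link $k',f_1,\dots,f_l,k$ from a polar station $k'$ to a bridge station $k$. Here $l\ge1$ and $f_l$ is a product. The station $k'$ has a neighbor on one of the two rings through $k$, say $C'$, and it is polar for $C'$. The only neighbor of $f_l$ on $C'$ is $k$, and $f_1,\dots,f_{l-1}$ have none. So $k',f_1,\dots,f_l$ is a handle of $C'$, a contradiction.

\step{Part (iv).}
Let $C',C''$ be the rings through $k$, and let $v,v',v''$ be the label vectors of $C,C',C''$. A neighbor of $k$ on $C$ lies between two oppositely labelled stations of $C$, one on each arc. Hence $v'_k=-v''_k$, and $v=v'+v''$. Since $i$ is a bridge of $C$, it follows that $(Mv')_i=-(Mv'')_i$.

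Suppose this number is nonzero. By (i), applied to $C'$ and $C''$, the product $i$ is polar for both rings. Its two neighbors on $C$ have opposite labels, so one lies on each arc. One arc, say that of $C''$, has length at least six. Relative to $C'$, the interior of this arc is a path whose ends are polar stations and whose inner vertices are free. The product $i$ is adjacent to a vertex of this path, so it is linked to a polar station of $C'$. This contradicts (ii) for $C'$ and proves the first assertion.

The product $i$ has a neighbor on one of the two rings, say $C'$. By the first assertion and (i), it is a bridge of $C'$. Suppose there is a path $i,f_1,\dots,f_l,k$ with $l\ge1$ and all $f_j$ free for $C$, and take $l$ minimal. Relative to $C'$, the product $f_l$ is polar and $f_1,\dots,f_{l-1}$ are free. This contradicts (iii) for $C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (d) implies (c)]
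Let $H$ be an induced subgraph of a handle-free layout, with perfect matchings of both signs. We show that its matrix is singular. From now on all vertices belong to $H$, and $M$ denotes the matrix of $H$.

\step{Step 1: Choosing a ring.}
Two perfect matchings of opposite signs differ on disjoint alternating cycles, at least one of which has length divisible by four. So there is a cycle $C$ of length divisible by four such that $H-C$ has a perfect matching. Choose a shortest one.

A chord would split $C$ into two shorter cycles with lengths adding up to $|C|+2$. One of them has length divisible by four. The vertices of $C$ that it omits form a path with an even number of vertices, which can be matched. This contradicts minimality, so $C$ is an even ring.

\step{Step 2: The ring has length four.}
We use a maximal complete bipartite subgraph, in the manner of \citet{TV}. Let $U$ be a set of products and $V$ a set of stations that form a maximal complete bipartite subgraph containing $C$. Delete all edges between $U$ and $V$.

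Suppose a path from $U$ to $V$ remains, and let $i,f_1,\dots,f_l,k$ be a shortest one, with $i\in U$ and $k\in V$. Then $l\ge2$, the path $f_1,\dots,f_l$ is induced and avoids $U\cup V$, and its inner vertices have no neighbor in $U\cup V$. By maximality, the station $f_1$ has a non-neighbor $i'\in U$, and the product $f_l$ has a non-neighbor $k'\in V$. Then $f_1,\dots,f_l$ is a handle of the ring $i,k,i',k'$, which is impossible.

Let $X$ be the set of vertices reachable from $U$ after the deletion, and let $X_P$ and $X_S$ be its products and stations. We have shown that $X\cap V=\emptyset$. Hence all neighbors in $H$ of stations in $X_S$ lie in $X_P$. Take a perfect matching of $H$ that contains a perfect matching of $C$. It matches $X_S$ into $X_P$, and it matches two further products of $X_P$ into $V$. So $|X_P|\ge|X_S|+2$.

The rows indexed by $X_P$ lie in the span of the unit vectors of $X_S$ and the indicator vector of $V$. This span has dimension $|X_S|+1$, so the rows are dependent.

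\step{Step 3: The ring has length at least eight.}
Now let $X$ consist of the polar products, the bridge stations, and all free vertices that can be reached from one of these through free vertices. Again write $X_P$ and $X_S$ for its products and stations.

By Lemma~\ref{lem:attach}(ii) and (iii), no product of $X$ is adjacent to a polar station. By (i), all neighbors outside $C$ of products in $X_P$ therefore lie in $X_S$. The perfect matching of $H-C$ gives
\begin{equation}\label{eq:hall}
|X_P|\le|X_S| .
\end{equation}

Consider the following $|X_S|+1$ vectors, indexed by stations:
\begin{itemize}
\item the label vector $v$ of $C$;
\item for each bridge station $k$, the label vector $v^k$ of one ring through $k$;
\item for each free station $k\in X_S$, the unit vector $e^k$.
\end{itemize}
They are linearly independent, since $v\neq0$ and each $k\in X_S$ is in the support of its own vector only. We check that $M$ maps each of them to a vector supported on $X_P$.

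The vector $Mv$ vanishes at ring products, bridge products and free products, so it is supported on the polar products.

The vector $Mv^k$ vanishes at every product of $C$, because such a product either lies on the chosen ring through $k$ or has no neighbor on it. It vanishes at bridge products by (iv). At a free product it is nonzero only if that product is adjacent to $k$, and then the product is in $X_P$. All polar products are in $X_P$.

The vector $Me^k$ is supported on the neighbors of the free station $k$. These lie outside $C$. None is a bridge product, since it would be linked through $k$ to a polar product or to a bridge station, contrary to (iii) or (iv). The free and polar neighbors are in $X_P$.

Thus $M$ maps a space of dimension $|X_S|+1$ into one of dimension $|X_P|$. By \eqref{eq:hall}, it is singular.
\end{proof}

\subsection{Common Layouts}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:layouts}]
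In a handled ring, the polar station is adjacent to a ring product, which therefore visits at least three stations. The polar product is adjacent to a ring station, which therefore serves at least three products. This proves part~1.

For part~2, the layout has no induced cycle of length at least six. Indeed, let $k$ be the leftmost station of such a cycle, and let $k'<k''$ be the two stations at distance two from it on the cycle. The product between $k$ and $k''$ also visits $k'$, which gives a chord.

So in a handled ring, the ring has length four, and each end of the handle has exactly one neighbor on it. These two neighbors are adjacent and form an induced cycle with the handle. The handle therefore has two vertices, and the handled ring is the one on the left of Figure~\ref{fig:rings}. Its three products satisfy the stated condition.

Conversely, if the condition holds, then $r\cap r'$ lies between $r\setminus r'$ and $r'\setminus r$, so the third route contains it. Choose one station from $r\cap r'$, and one from each difference that lies on the third route. These stations and the three products induce the same handled ring.
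\end{proof}

\section{Complexity Proofs}\label{app:ppad}

For $S_i=1$ and $t_k=1/\theta_k$, formula \eqref{eq:wait} becomes
\begin{equation}\label{eq:unit}
F_i=\sum_{k\in r_i}t_k-\frac{1-\pi_i}{\lambda_i},\qquad
a_{ik}=t_k^2\Bigl(1-\frac{\pi_i}{1+\lambda_it_k}\Bigr),\qquad
\text{where }\ \pi_i=\prod_{k\in r_i}\frac1{1+\lambda_it_k}.
\end{equation}

We use the following theorem of \citet[Corollary~2.3]{Pure}. An instance of \textsc{Pure-Circuit} has nodes and gates, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following rules hold.
\begin{itemize}
\item A NOT gate (one input) or NOR gate (two inputs) has output $1$ if all inputs are $0$, and output $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
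Finding a solution is PPAD-complete, even if each node is the input of exactly one gate.

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
\step{Step 1: Membership.}
By \eqref{eq:unit}, $W$ can be evaluated exactly in polynomial time. We have $a_{ik}\le t_k^2$ and, from the formula in Appendix~\ref{app:wait}, $d_i\le\E[T_i^2]/2$. By \eqref{eq:stable}, $W$ therefore has a Lipschitz constant $L$, in the maximum norm, of polynomial bit length. For such maps, finding $\lambda$ with $\|\Phi(\lambda)-\lambda\|_\infty\le\varepsilon/(1+L)$ is in PPAD \citep{EY}. The point $\Phi(\lambda)$ then satisfies \eqref{eq:NE}.

\step{Step 2: From circuits to inhibitory equations.}
We first pass to equations of the kind that arise in the directed public goods games of \citet{PP}. Introduce a variable $x_u\ge0$ for each node $u$. For a NOT or NOR gate with output $u'$, impose
\[
x_{u'}=\Bigl(2-3\sum_{u\text{ input}}x_u\Bigr)^+ .
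\]
For a PURIFY gate with input $u$ and outputs $u',u''$, add a variable $x_{\bar u}\ge0$ and impose
\[
x_{\bar u}=(1-x_u)^+,\qquad x_{u'}=(2-3x_{\bar u})^+,\qquad x_{u''}=(2-7x_{\bar u})^+ .
\]
Suppose all equations hold up to an error of $0.01$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all other values as $\bot$. The NOT and NOR rules hold directly. At a PURIFY gate, input $0$ gives $x_{\bar u}\ge0.89$, so both outputs are $0$. Input $1$ gives $x_{\bar u}\le0.11$, so both outputs are $1$. For any input, either $x_{\bar u}\le0.3$ and $u'$ is $1$, or $x_{\bar u}>0.3$ and $u''$ is $0$.

It is thus PPAD-hard to solve, up to an error of $0.01$, a system
\begin{equation}\label{eq:inhib}
x_j=\Bigl(b_j-\sum_{l\neq j}\beta_{jl}x_l\Bigr)^+,\qquad x_j\ge0,
\end{equation}
where $b_j\in\{1,2\}$ and the $\beta_{jl}$ are nonnegative integers with $\sum_l\beta_{jl}\le7$ and $\sum_j\beta_{jl}\le10$.

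\step{Step 3: The plant.}
We use an integer $n$ and positive rationals $\eta,\nu,\delta$. They are absolute constants, chosen in this order: $n$ large, $\eta\le10^{-3}$ small, $\nu$ large, and $\delta$ small.

For each variable $j$, create a station $P_j$ with reference slack $\theta^0=2$ and a station $Q_j$ with reference slack $1$. For each pair $(j,l)$, create a set $\mathcal Y_{jl}$ of $23\beta_{jl}$ stations with reference slack $2$. The products all have base-stock level one and are as follows.

\begin{center}
\begin{tabular}{llccc}
\toprule
Product & Route & $\lambda_i^0$ & $o_i$ & $\tau_i$\\
\midrule
signal $j$ & $\{P_j\}\cup\bigcup_l\mathcal Y_{jl}$ & $\nu$ & $0$ & $b_j/5$\\
balancer $j$ & $\{P_j,Q_j\}$ & $\nu$ & $300$ & $0$\\
$n$ readers for each $Y\in\mathcal Y_{jl}$ & $\{P_l,Q_l,Y\}$ & $1$ & $3/n$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Choose $\mu$ so that the slacks at $\lambda^0$ are the reference slacks, and set
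\[
\Lambda_i=\lambda_i^0+\delta o_i,\qquad w_i=W_i(\lambda^0)-\delta\tau_i,\qquad\varepsilon=\delta\eta/2 .
\]
At any station the offsets $o_i$ add up to at most $300+3\cdot230<1000$, so \eqref{eq:stable} holds for small $\delta$. Routes have at most $162$ stations, and stations serve at most $230n+2$ products. All parameters come from a fixed finite set of rationals. Every job can visit its $P$ station first, then its $Q$ station, and then its $Y$ stations in a common order.

\step{Step 4: Linearization.}
Let $\lambda$ be an $\varepsilon$-equilibrium. Write
\[
\lambda_i=\lambda_i^0-\delta\xi_i,\qquad s_k=\sum_{i:\,k\in r_i}\xi_i,\qquad v_k=s_k/(\theta_k^0)^2 ,
\]
so that $\xi_i\ge-o_i$ and $\theta_k=\theta_k^0+\delta s_k$.

At $\lambda^0$, a reader has $\pi_i=2/9$. From \eqref{eq:unit}, its derivatives are $d_i=14/27$, $a_{ik}=(23/27)t_k^2$ at its $P$ and $Y$ stations, and $a_{ik}=(24/27)t_k^2$ at its $Q$ station. A signal or balancer has $d_i=O(1/\nu)$ and $a_{ik}=t_k^2(1-O(1/\nu))$. In particular, $a_{ik}\ge1/5$ for all $k\in r_i$ near the reference point.

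We claim that $\xi_i<1010$ for every $i$. Otherwise $\lambda_i<\lambda_i^0$, and $s_k\ge10$ at every station of $r_i$. Monotonicity of $F_i$ then gives
\[
W_i(\lambda)\le F_i(\lambda_i^0,\theta^0+10\delta\mathbf 1)\le W_i(\lambda^0)-2\delta<w_i-\varepsilon ,
\]
which contradicts \eqref{eq:NE} because $\lambda_i<\Lambda_i$.

All $\xi_i$ and $s_k$ are therefore bounded by a constant that depends only on $n$. In particular, all $\lambda_i$ are positive. By the mean value theorem, for large $\nu$ and small $\delta$, the quantity $(W_i(\lambda^0)-W_i(\lambda))/\delta$ is within $\eta/2$ of
\[
L_i=\begin{cases}
\sum_{k\in r_i}v_k&\text{for a signal or a balancer},\\[2pt]
\bigl(14\xi_i+23v_{P_l}+24v_{Q_l}+23v_Y\bigr)/27&\text{for a reader with route }\{P_l,Q_l,Y\}.
\end{cases}
\]
Conditions \eqref{eq:NE} now give
\begin{equation}\label{eq:lcp}
L_i\ge\tau_i-\eta\quad\text{for all }i,\qquad L_i\le\tau_i+\eta\quad\text{if }\xi_i>-o_i .
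\end{equation}

\step{Step 5: Bounds on the signals and balancers.}
Let $x_j\ge0$ be the value of $\xi$ for signal $j$. Let $\sigma_j=v_{P_j}+v_{Q_j}$ be the value of $L$ for balancer $j$, so $\sigma_j\ge-\eta$. The stations $P_j$ and $Q_j$ serve the same products, except for signal $j$. Hence $4v_{P_j}-v_{Q_j}=x_j$, and
\begin{equation}\label{eq:PQ}
v_{P_j}=\frac{x_j+\sigma_j}5,\qquad 23v_{P_j}+24v_{Q_j}=\frac{119\sigma_j-x_j}5 .
\end{equation}
For $Y\in\mathcal Y_{jl}$, let $\Sigma_Y\ge-3$ be the sum of $\xi$ over its readers. Then $4v_Y=x_j+\Sigma_Y$, and each of its readers has
\begin{equation}\label{eq:reader}
27L_i=14\xi_i+23v_Y+\frac{119\sigma_l-x_l}5 .
\end{equation}

First, $x_j<3$. Otherwise $v_Y\ge0$ at all $Y$ stations of signal $j$. Its value of $L$ is then at least $(3-\eta)/5>b_j/5+\eta$, contrary to \eqref{eq:lcp}.

Second, $\Sigma_Y\le1$. If $\Sigma_Y>0$, some reader has $\xi_i>0$. Then \eqref{eq:lcp} and \eqref{eq:reader} give
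\[
\tfrac{23}4\Sigma_Y\le23v_Y\le27\eta+\frac{3+119\eta}5<1 .
\]

Third, $|\sigma_j|\le\eta$. If balancer $j$ had $\xi=-300$, then $s_{Q_j}\le-300+230$ and $s_{P_j}\le s_{Q_j}+3$. This would give $\sigma_j<-\eta$. So $\xi>-300$, and both parts of \eqref{eq:lcp} apply.

\step{Step 6: Recovering a solution.}
In this step the constants in $O(\cdot)$ do not depend on $n,\eta,\nu,\delta$ or the instance. Fix $Y\in\mathcal Y_{jl}$. Some reader of $Y$ has $\xi_i\le\Sigma_Y/n\le1/n$. The first part of \eqref{eq:lcp}, together with \eqref{eq:reader}, gives
\[
v_Y\ge x_l/115-O(\eta+1/n).
\]
If some reader has $\xi_i>-3/n$, the second part gives $v_Y\le x_l/115+O(\eta+1/n)$. If none does, then $v_Y=(x_j-3)/4<0$, and the same upper bound holds.

Summing over the $23\beta_{jl}$ stations of each $\mathcal Y_{jl}$ and using \eqref{eq:PQ}, we find that signal $j$ has
\[
5L=x_j+\sum_l\beta_{jl}x_l+O(\eta+1/n).
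\]
By \eqref{eq:lcp}, $5L\ge b_j-5\eta$, and $5L\le b_j+5\eta$ if $x_j>0$. So $x$ solves \eqref{eq:inhib} up to an error $O(\eta+1/n)$. Choosing $n$ and $\eta$ so that this error is at most $0.01$ completes the reduction.
\end{proof}

\section{Alignment Proofs}\label{app:align}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
\step{Step 1: The customers.}
Fix any $S$. The refund cancels the waiting cost. Types with $\lambda_i^*=0$ strictly prefer to balk, so we set their rates to zero. Poisson arrivals see time averages, so by Lemma~\ref{lem:wait} every other type has joining utility
\[
(R_i-p_i)\Bigl(1-\frac{\lambda_i}{n_i^*}\sum_{k\in r_i}\frac1{\theta_k}\Bigr).
\]
This is positive at $\lambda_i=0$, so these types have positive rates in every equilibrium. For $\lambda_i>0$, the utility has the sign of $\partial\Psi/\partial\lambda_i$, where
\[
\Psi(\lambda)=\sum_{i:\,\lambda_i^*>0}n_i^*\log\lambda_i+\sum_k\log\theta_k .
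\]
The equilibria are therefore the maximizers of the strictly concave function $\Psi$ over the rates $\lambda_i\in(0,\Lambda_i]$ of these types. By the definition of $n_i^*$, the gradient of $\Psi$ vanishes at $\lambda^*$. Hence $\lambda^*$ is the unique equilibrium.

\step{Step 2: The producer.}
At $\lambda^*$, a joining type-$i$ customer pays $p_i+(R_i-p_i)=R_i$ in expectation, before the refund. The producer pays refunds at rate $c_i\lambda_i^*W_i$ and holding costs at rate $h_i\E[I_i]$. Its profit is therefore $\SW(\lambda^*,S)$. The maximum of this over $S$ is $\SW(\lambda^*,S^*)$, the planner's optimum.
\end{proof}

\end{appendices}

\end{document}
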